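# On Learning Distance-Based Mixtures over Arbitrary Finite Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distance-based model on a finite set $X$ outputs $y$ with probability proportional to $e^{-\beta d(\sigma,y)}$, where $\sigma$ is a hidden center. Chierichetti, Dasgupta, Kumar, and Lattanzi proved that mixtures of such models can be learned whenever $d$ embeds into $\ell_2^2$. Their method uses more than $|X|$ samples.

We show that the embedding also makes learning sample-efficient. For **every** subset of the cube $\{0,1\}^N$ and every fixed $\beta$, a mixture of $k$ components with arbitrary weights can be learned from $\mathrm{poly}(N,k)$ samples, provided its centers are drawn from the stationary distribution of the model. For worst-case centers outside a small exceptional set, $(Nk)^{O(\log k)}$ samples suffice, and a quasi-polynomial bound holds for every metric that embeds into $\ell_2^2$. The exceptional set is empty when the isometry group is transitive. In general, neither the exceptional set nor the exponent $\log k$ can be avoided.

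The results need no product structure, correlation decay, or separation. They rest on a dimension-free comparison between distance-based noise on an arbitrary set and ordinary Gaussian noise.

## 1. INTRODUCTION

The Mallows model [16] describes a population that reports noisy copies of a central ranking, with probability decaying exponentially in the Kendall distance. The same definition makes sense for other distances [10] and other objects. The reports might be rankings that respect precedence constraints, spanning trees or matchings of a graph, or clusterings of a set. A heterogeneous population is described by a mixture of such models, and the task is to find its centers and weights.

In all these examples the objects form a subset of a cube of polynomial dimension, and the distance is the Hamming distance. The noise flips bits independently, *conditioned on producing a valid object*. This event may have exponentially small probability, and conditioning on it can create arbitrary correlations. The law of one observed bit can then depend on every bit of the center, so the usual ways of removing independent noise do not apply.

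Chierichetti, Dasgupta, Kumar, and Lattanzi [4] found a property that survives the conditioning. If the distance is squared Euclidean, the matrix of component distributions is invertible, whatever the set of objects. Mixtures with a common, known parameter are therefore identifiable. Their algorithm estimates the probability of every object, so its sample size is typically exponential in the dimension. They asked whether polynomially many samples can suffice for an arbitrary number of Mallows components. We study this question in their general setting.

### 1.1 Our contributions

Our main result (Theorem 14) gives a positive answer for random centers. Let $X\subseteq\{0,1\}^N$ be arbitrary, and let $\nu$ be the stationary distribution of the noise. If $k$ centers are drawn independently from $\nu$, then with probability $1-\delta$ the mixture can be learned to accuracy $\epsilon$ from
$$N^{O(1)}(k/\delta)^{O_\beta(1)}\epsilon^{-4}$$
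samples. An adversary may choose the weights after seeing the centers. The theorem also allows an arbitrary base measure on $X$, such as a low-temperature spin glass. The components may overlap heavily, so that the samples cannot be clustered.

For worst-case centers the answer is negative, and we determine the correct order of the exponent. Outside a set of $\nu$-measure $\delta$, which does not depend on the mixture, every $k$-mixture can be learned from $(Nk)^{O_\beta(\log k)}\delta^{-3}\epsilon^{-4}$ samples (Theorem 9). This extends to integer vectors. It also extends, with exponent $O(\log^2k)$, to every metric that embeds into $\ell_2^2$. No point needs to be excluded when the isometry group is transitive. Conversely, some points must be excluded in general (Lemma 2), and $N^{\Omega(\log k)}$ samples are necessary even for permutations under the Hamming distance (Lemma 3).

There are two main ideas. The first is an inequality (Theorem 4) showing that any function of the center that can be estimated under Gaussian noise can also be estimated under distance-based noise, at most points of $X$. The loss is polynomial and does not depend on $X$. Since this guarantee holds only at most points, the functions must be few and must be chosen before the centers. The second idea is a determinant argument (Lemma 12) that supplies polynomially many functions which isolate each of $k$ random centers with polynomial margin.

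The general theorems bound the number of samples. Like the algorithm of [4], they use an $|X|\times|X|$ matrix, and we do not claim that they are time-efficient. For four classical distances on permutations we also obtain running-time bounds (Corollaries 10 and 15).

### 1.2 Related work

We know of no earlier bound below $|X|$ for the general setting of [4]. For the Kendall distance, Awasthi et al. [1] learned two components in polynomial time, and Liu and Moitra [14] learned any constant number. Mao and Wu [17] made the sample size logarithmic in the number of items for constant $k$. These methods use the special structure of the Kendall model, and [1, 14] also handle unequal parameters. De, O'Donnell, and Servedio [5] obtained quasi-polynomial algorithms for several conjugation-invariant noises on permutations. They left open noises without this invariance, and Corollary 10 covers three of these. Sood and Shah [18] learn two exponential tilts of an unknown pairwise model, assuming that the sequence of component labels is structured.

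When $X$ is the whole cube, our problem is noisy population recovery [8]. Wigderson and Yehudayoff [19] gave a quasi-polynomial algorithm, Lovett and Zhang [15] improved it, and De, Saks, and Tang [6] achieved polynomial time for worst-case centers. Lemma 3 shows that the last result cannot extend to all subsets of the cube.

We borrow several tools. The auxiliary variable in Theorem 4 is a Hubbard–Stratonovich variable [11], and Lemma 5 uses Tikhonov regularization [9]. Lemma 7 combines Capon's estimator [3], localizing moment matrices [13], and the prefix search of [8]. Isolating a point by following minority coordinates is an idea from [19], on which Lemmas 8 and 11 build.

## 2. PRELIMINARIES

Let $X\subset\mathbb R^N$ be finite and let $d(x,y)=\|x-y\|^2$. Fix $\beta>0$ and a *base measure* $m:X\to(0,\infty)$. The component with center $x\in X$ is
$$P_x(y)=\frac{m(y)e^{-\beta d(x,y)}}{Z(x)},\qquad y\in X,$$
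where $Z(x)$ is the normalizing constant. The setting of [4] is $m\equiv1$. The learner knows $X$, $m$, and $\beta$. Knowledge of $\beta$ is necessary in general [4, Lemma 3].

A *$k$-mixture* is given by a distribution $\mathcal W$ on $X$ supported on at most $k$ points, its *centers*. Samples are drawn independently from $\sum_x\mathcal W(x)P_x$. An algorithm *$\epsilon$-learns* the mixture if it outputs $\widehat{\mathcal W}$ with $|\widehat{\mathcal W}(x)-\mathcal W(x)|\le\epsilon$ for all $x\in X$. If every weight exceeds $2\epsilon$, this determines the centers exactly. Throughout, $\epsilon,\delta\in(0,1/2]$, and logarithms are to base 2 unless marked otherwise.

The *stationary distribution* is $\nu(x)\propto m(x)Z(x)$. We write $\langle f,h\rangle_\nu=\sum_x\nu(x)f(x)h(x)$ and $(Pf)(x)=\sum_yP_x(y)f(y)$. Since
$$\nu(x)P_x(y)\propto m(x)m(y)e^{-\beta d(x,y)}\tag{1}$$
is symmetric, $P$ is self-adjoint and $\mathbb E_\nu Pf=\mathbb E_\nu f$.

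We consider three properties of the model.

- It is *integral* if $X\subseteq\{0,\dots,R\}^N$ for an integer $R\ge1$. Subsets of the cube are the case $R=1$.
- It is *metric* if $d$ satisfies the triangle inequality. In this case we rescale $d$ and $\beta$ so that all nonzero distances are at least 1.
- It is *symmetric* if $m$ is constant and the isometries of $(X,d)$ act transitively. In this case $\nu$ is uniform.

In an integral model, a point is determined by the $L=N(R+1)$ *bits* $\mathbb 1[x_j=c]$, which we list as $b_1,\dots,b_L$. A *literal* is $b_l$ or $1-b_l$. A *conjunction of width $t$* is a product of at most $t$ literals.

The following distances on $S_n$ give symmetric integral models with $N\le n^2$ and $R\le n$. The Kendall distance uses the coordinates $\mathbb 1[\pi(a)<\pi(b)]$ for $a<b$. The footrule $\sum_a|\pi(a)-\sigma(a)|$ uses $\mathbb 1[\pi(a)\le c]$. The Spearman distance $\sum_a(\pi(a)-\sigma(a))^2$ uses $\pi(a)$. The Hamming distance uses $\mathbb 1[\pi(a)=c]$, with a factor of 2 absorbed into $\beta$.

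We need one result on independent bit flips, and only in Section 4.2.

**Theorem 1 (De, Saks, and Tang [6]).** *Fix $p<1/2$. Suppose a string is drawn from an unknown distribution on at most $K$ points of $\{0,1\}^N$, and each bit is then flipped independently with probability $p$. From $N^{O(1)}(K/\epsilon)^{O_p(1)}$ such samples one can estimate the probability of every string within $\epsilon$, with success probability at least $2/3$.*

## 3. ARBITRARY MIXTURES

In this section an adversary chooses the centers. We begin with two obstructions and then prove upper bounds that meet them.

### 3.1 Non-learnability

Recall that distinguishing two distributions at total variation distance $\gamma$, with success probability $2/3$, takes at least $1/(3\gamma)$ samples.

**Lemma 2.** *Fix $\beta>0$. There is a set $X\subseteq\{0,1\}^{N+1}$, with $m\equiv1$, on which learning a single worst-case center requires $2^{\Omega(N)}$ samples.*

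*Proof.* Let $X$ consist of the cube $\{0,1\}^N\times\{0\}$ and the point $x'=(0^N,1)$. Put $x=(0^N,0)$ and $q=e^{-\beta}$. Conditioned on the cube, $P_x$ and $P_{x'}$ coincide. Each gives $x'$ probability at most $q^{-1}(1+q)^{-N}$, which therefore bounds their total variation distance. $\square$

**Lemma 3.** *Fix $\beta>0$ and consider $S_n$ with the Hamming distance. Let $k=2^{t-1}$, where $1\le t\le n/2$. There are two uniform $k$-mixtures with disjoint sets of centers that require $\Omega_\beta((n/8)^{t/2})$ samples to distinguish.*

*Proof.* For $s\in\{0,1\}^t$, let $\sigma_s$ swap the block $\{2j-1,2j\}$ whenever $s_j=1$, and fix everything else. One mixture uses the strings $s$ of even parity and the other uses those of odd parity. Here $P_\sigma(\pi)\propto e^{\beta a(\pi,\sigma)}$, where $a$ counts the items on which $\pi$ and $\sigma$ agree.

Let $E$ be the event that, for each of the $t$ blocks, $\pi$ maps some element of that block into the block. If this fails for block $j$, then flipping $s_j$ does not change $P_{\sigma_s}(\pi)$. Hence the mixtures agree outside $E$, and their total variation distance is at most $\max_sP_{\sigma_s}(E)$.

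For uniform $\pi$, a union bound gives $\Pr[E]\le4^t(n-t)!/n!\le(8/n)^t$. Also $\mathbb E(1+z)^{a(\pi,\sigma)}=\sum_{j\le n}z^j/j!\le e^z$ for $z\ge0$. By Cauchy–Schwarz,
$$P_\sigma(E)=\frac{\mathbb E[e^{\beta a}\mathbb 1_E]}{\mathbb E\,e^{\beta a}}\le\exp(e^{2\beta}/2)\,(8/n)^{t/2}.\qquad\square$$

### 3.2 Comparison with Gaussian noise

Let $G\sim\mathcal N(0,\frac1{2\beta}I_N)$, and let $\mathbf x\sim\nu$ be independent of $G$. We say that $h:X\to\mathbb R$ has *cost at most $B$* if there is a function $g:\mathbb R^N\to\mathbb R$ with
$$h(x)=\mathbb E\,g(x+G)\quad\text{for all }x\in X,\qquad \mathbb E\,g(\mathbf x+G)^2\le B^2 .$$
Thus the cost measures how hard $h$ is to estimate under unconditioned Gaussian noise.

**Theorem 4.** *For all $X$, $m$, and $\beta$, the operator $P$ is positive semidefinite. If $h$ has cost at most $B$, then every $f:X\to\mathbb R$ satisfies*
$$\langle f,h\rangle_\nu^2\le B^2\,\langle f,Pf\rangle_\nu .$$

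*Proof.* Draw $(\mathbf x,\mathbf y)$ from (1), independently of $G$, and put $\mathbf u=(\mathbf x+\mathbf y+G)/2$. By the parallelogram law, the joint density of $(\mathbf x,\mathbf y,\mathbf u)$ is proportional to
$$m(x)m(y)e^{-\beta\|x-y\|^2-\beta\|2u-x-y\|^2}=m(x)e^{-2\beta\|u-x\|^2}\cdot m(y)e^{-2\beta\|u-y\|^2}.$$
So $\mathbf x$ and $\mathbf y$ are independent and identically distributed given $\mathbf u$. With $F(\mathbf u)=\mathbb E[f(\mathbf x)\mid\mathbf u]$, this gives
$$\langle f,Pf\rangle_\nu=\mathbb E[f(\mathbf x)f(\mathbf y)]=\mathbb E\,F(\mathbf u)^2\ge0.$$

The Gaussian observation $\mathbf x+G$ equals $2\mathbf u-\mathbf y$, so it too is independent of $\mathbf x$ given $\mathbf u$. Therefore
$$\langle f,h\rangle_\nu=\mathbb E[f(\mathbf x)\,g(\mathbf x+G)]=\mathbb E[F(\mathbf u)\,g(\mathbf x+G)],$$
and Cauchy–Schwarz finishes the proof. $\square$

The smallest eigenvalue of $P$ can be exponentially small. Theorem 4 says that a function of low cost has little weight on the corresponding eigenvectors. This lets us invert $P$ approximately on such functions.

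**Lemma 5.** *Let $\mathcal H$ be a finite list of functions of cost at most $B$, and let $\alpha>0$. There are a set $X^*$ with $\nu(X^*)\ge1-\delta$ and statistics $\tilde h:X\to\mathbb R$, for $h\in\mathcal H$, with the following property. For every $\mathcal W$ supported on $X^*$, the vector of empirical means of the $\tilde h$ over*
$$s\ge\frac{4|\mathcal H|^2B^4}{\delta^3\alpha^4}$$
*samples is within Euclidean distance $\alpha$ of $(\mathbb E_{\mathcal W}h)_{h\in\mathcal H}$, with probability at least $1-\delta$.*

*Proof.* Put $\lambda=\delta\alpha^2/(2|\mathcal H|B^2)$ and $\tilde h=(P+\lambda I)^{-1}h$. By Theorem 4,
$$\langle\tilde h,P\tilde h\rangle_\nu+\lambda\|\tilde h\|_\nu^2=\langle\tilde h,h\rangle_\nu\le B\langle\tilde h,P\tilde h\rangle_\nu^{1/2}\le\langle\tilde h,P\tilde h\rangle_\nu+B^2/4 .$$
Hence $\|\tilde h\|_\nu^2\le B^2/(4\lambda)$, and the function $V=\sum_h\big(\tilde h^2+P(\tilde h^2)\big)$ has $\mathbb E_\nu V\le|\mathcal H|B^2/(2\lambda)$. Define
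$$V_0=\frac{|\mathcal H|B^2}{2\lambda\delta}=\frac{|\mathcal H|^2B^4}{\delta^2\alpha^2},\qquad X^*=\{x:V(x)\le V_0\}.$$
Markov's inequality gives $\nu(X^*)\ge1-\delta$.

Since $P\tilde h-h=-\lambda\tilde h$, the vector of biases at any $x\in X^*$ has norm at most $\lambda\sqrt{V_0}=\alpha/2$. The same holds after averaging over $\mathcal W$. The variances of the empirical means sum to at most $V_0/s$. So the empirical vector is farther than $\alpha/2$ from its expectation with probability at most $4V_0/(s\alpha^2)\le\delta$. $\square$

We will need the costs of products. Let $G'\sim\mathcal N(0,\frac3{2\beta}I_N)$. Call $h$ *$B$-simple* if $h(x)=\mathbb E\,g(x+G')$ on $X$ for some $g$ with $|g|\le B$. For integral models, put
$$\Gamma=\begin{cases}5/\min(1,\sqrt\beta)&\text{if }R=1,\\[2pt] 2\exp\!\big(3\pi^2/(4\beta)\big)&\text{if }R>1.\end{cases}$$

**Lemma 6.**

*(a) If $h_i$ is $B_i$-simple for $i=1,2,3$, then $h_1h_2h_3$ has cost at most $B_1B_2B_3$.*

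*(b) In an integral model, every conjunction of width $t$ is $\Gamma^t$-simple.*

*(c) Let $u_1,\dots,u_t$ be affine functions that map $X$ into $[0,1]$ and have gradients of norm at most 1. Their product has cost at most $(1+\sqrt{t/\beta})^t$.*

*Proof.* (a) Let $G_1,G_2,G_3$ be independent copies of $G'$. Their mean $\bar G$ has the law of $G$ and is independent of $(G_i-\bar G)_{i\le3}$. Take $g(z)=\mathbb E\prod_ig_i(z+G_i-\bar G)$.

(b) Suppose $h(x)=\int e^{i\langle\xi,x\rangle}d\rho(\xi)$ on $X$, for a compactly supported complex measure $\rho$. Then we may take
$$g(z)=\operatorname{Re}\int e^{i\langle\xi,z\rangle+3\|\xi\|^2/(4\beta)}\,d\rho(\xi).$$
On integers, $\mathbb 1[x_j=c]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\omega(x_j-c)}d\omega$. So a conjunction of width $t$ has a representation of total mass at most $2^t$ whose frequencies involve at most $t$ coordinates. Reducing the frequencies modulo $2\pi$ gives $\|\xi\|^2\le\pi^2t$. This proves the claim for $R>1$.

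If $R=1$, a nonzero conjunction is a product of factors $x_j$ or $1-x_j$ on distinct coordinates. With $\omega=\min(1,\sqrt\beta)$, write
$$x_j=\frac{e^{i\omega x_j}-1}{e^{i\omega}-1},\qquad 1-x_j=\frac{e^{i\omega}-e^{i\omega x_j}}{e^{i\omega}-1}.$$
Each factor contributes at most $e^{3/4}/\sin(\omega/2)\le5/\omega$ to the bound on $|g|$.

(c) View $h=\prod_ju_j$ as a polynomial on $\mathbb C^N$. Let $G''$ be an independent copy of $G$ and put $g(z)=\mathbb E\,h(z+iG'')$, which is real. The law of $G+iG''$ is invariant under multiplication by unit complex numbers, so $\mathbb E\,h(x+G+iG'')=h(x)$.

Each $\zeta_j=\langle\nabla u_j,G+iG''\rangle$ is a complex Gaussian with $\mathbb E|\zeta_j|^{2t}\le t!\,\beta^{-t}$. By the inequalities of Jensen and Hölder,
$$\mathbb E\,g(x+G)^2\le\prod_j\big\|1+|\zeta_j|\big\|_{2t}^2\le\big(1+\sqrt{t/\beta}\big)^{2t}.\qquad\square$$

### 3.3 From moments to centers

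Fix a *feature map* $\phi:X\to\mathbb R^M$ and a $k$-mixture $\mathcal W$. Call $x\in X$ *$\tau$-isolated* if $\phi(x)$ has distance at least $\tau$ from the span of the vectors $\phi(\sigma)$, over centers $\sigma\ne x$. Equivalently, there is a vector $v_x$ with
$$\|v_x\|\le1/\tau,\qquad\langle v_x,\phi(x)\rangle=1,\qquad\langle v_x,\phi(\sigma)\rangle=0\ \text{ for all centers }\sigma\ne x.\tag{2}$$
Put $b_0\equiv1$ and define the *moment matrices*
$$A_l=\sum_x\mathcal W(x)\,b_l(x)\,\phi(x)\phi(x)^T .$$
In a model that is not integral, only $A_0$ is defined.

**Lemma 7.** *Suppose we are given symmetric matrices $\widehat A_l$ within operator norm $\alpha$ of the $A_l$.*

*(a) For every $\tau$-isolated $x$, the value*
$$\widehat{\mathcal W}(x)=\min\{v^T(\widehat A_0+2\alpha I)v:\langle v,\phi(x)\rangle=1\}$$
*is within $3\alpha/\tau^2$ of $\mathcal W(x)$.*

*(b) Suppose the model is integral, all centers are $\tau$-isolated, and $\alpha\le\epsilon\tau^2/(8L)$. Then the mixture can be $\epsilon$-learned with at most $2kL$ eigenvalue computations and $k$ applications of (a).*

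*Proof.* (a) We have $A_0\preceq\widehat A_0+2\alpha I\preceq A_0+3\alpha I$. Every feasible $v$ has $v^TA_0v\ge\mathcal W(x)$. The vector $v_x$ attains equality and has norm at most $1/\tau$.

(b) For $z\in\{0,1\}^l$, let $\Delta_z(x)$ count the indices $j\le l$ with $b_j(x)\ne z_j$. Consider
$$C_z=A_0-\sum_{j:z_j=0}A_j-\sum_{j:z_j=1}(A_0-A_j)=\sum_x\mathcal W(x)\big(1-\Delta_z(x)\big)\phi(x)\phi(x)^T.$$
We know $C_z$ up to an error of $(2L+1)\alpha<\epsilon\tau^2/2$. Accept $z$ if the estimate has an eigenvalue larger than $\epsilon\tau^2/2$.

If $z$ is not a prefix of the bit string of any center, then $C_z\preceq0$ and $z$ is rejected. If it is such a prefix for a center $\sigma$ with $\mathcal W(\sigma)\ge\epsilon$, then $v_\sigma^TC_zv_\sigma=\mathcal W(\sigma)$. So $C_z$ has an eigenvalue at least $\epsilon\tau^2$, and $z$ is accepted.

Extend the accepted prefixes one bit at a time. At most $k$ survive at each length. The final list contains only centers, and it contains all those of weight at least $\epsilon$. Apply (a) to the list and output zero elsewhere. $\square$

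### 3.4 Worst-case centers

It remains to find features that isolate every point. The next lemma allows fractional features, which we need for general metrics.

**Lemma 8.** *Let $|S|\le k$. Let $\mathcal U$ be a family of functions $S\to[0,1]$ that is closed under $u\mapsto1-u$. Suppose that for all distinct $x,y\in S$, some $u\in\mathcal U$ has $u(x)=1$ and $u(y)=0$. Put $p=\lceil\log 2k\rceil$ and $r=\lfloor\log_{3/2}k\rfloor$. Then for every $a:S\to\mathbb R$ there is a product $h$ of at most $r$ members of $\mathcal U$ such that*
$$\Big|\sum_{x\in S}a(x)h(x)^p\Big|\ge2^{-pr-1}\|a\|_\infty .$$

*Proof.* We may assume $a\ne0$ and $|S|\ge2$. Start with $w=|a|^{1/p}$ and track the potential $\Psi(w)=\|w\|_1/\|w\|_\infty\in[1,k]$.

Let $x$ and $y$ carry the largest and second largest values of $w$. If $w(y)\le w(x)/2$, stop. Otherwise choose $u$ with $u(x)=1$ and $u(y)=0$. The functions $wu$ and $w(1-u)$ have maxima $w(x)$ and $w(y)$, and their $\ell_1$ norms sum to $\|w\|_1$. So one of them has potential at most
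$$\frac{\|w\|_1}{w(x)+w(y)}\le\frac23\Psi(w).$$
Replace $w$ by that function. The maximum falls by a factor of at most 2.

The process stops within $r$ steps. At that time $w^p=|a|h^p$, where $h$ is the product of the chosen factors. The largest term is at least $2^{-pr}\|a\|_\infty$. The other terms sum to at most $k2^{-p}\le1/2$ times the largest. $\square$

**Theorem 9.** *Let $k\ge2$, and let the model be integral or metric. There are a set $X^*$ with $\nu(X^*)\ge1-\delta$ and an algorithm that $\epsilon$-learns every $k$-mixture with centers in $X^*$, with probability at least $1-\delta$. The number of samples is*

*(a) $(NRk\Gamma)^{O(\log k)}\,\delta^{-3}\epsilon^{-4}$ if the model is integral;*

*(b) $(N+\log k+1/\beta)^{O(\log^2k)}\,\delta^{-3}\epsilon^{-4}$ if the model is metric.*

*If the model is also symmetric, one can take $X^*=X$.*

*Proof.* (a) Let $\mathcal U$ be the literals, and let $\phi$ list all conjunctions of width $r=\lfloor\log_{3/2}k\rfloor$. Then $M\le(2L+1)^r$. Apply Lemma 8 to the set of centers, noting that $h^p=h$. It gives
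$$\Big\|\sum_\sigma a(\sigma)\phi(\sigma)\Big\|\ge\tau\|a\|_\infty,\qquad\tau=2^{-pr-1}=k^{-O(\log k)}.$$
Thus every center is $\tau$-isolated.

The entries of the moment matrices are the $\mathcal W$-expectations of $M^2(L+1)$ functions. By Lemma 6, each has cost at most $\Gamma^{2r+1}$. Apply Lemma 5 with $\alpha=\epsilon\tau^2/(8L)$, and then Lemma 7(b).

(b) For distinct $x,y\in X$, define
$$u_{x,y}(z)=\frac{d(z,y)-d(z,x)+d(x,y)}{2d(x,y)}=\frac{\langle z-y,\,x-y\rangle}{\|x-y\|^2}.$$
By the triangle inequality, this function maps $X$ into $[0,1]$. It is affine, with gradient of norm at most 1. Moreover $u_{x,y}(x)=1$, $u_{x,y}(y)=0$, and $u_{y,x}=1-u_{x,y}$. Let $\mathcal U$ be the family of these functions.

The span of $\mathcal U$ has dimension at most $N+1$. Choose a basis of it from $\mathcal U$ with the largest absolute determinant (a barycentric spanner [2]). By Cramer's rule, every member of $\mathcal U$ has coefficients in $[-1,1]$ in this basis.

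Take $p$ and $r$ from Lemma 8 for $k+1$ points, and put $t=pr=O(\log^2k)$. Let $\phi$ list all products of at most $t$ basis functions, so $M\le(N+2)^t$. The function $h^p$ in Lemma 8 is a combination of coordinates of $\phi$, with coefficients of total absolute value at most $(N+1)^t$. Apply the lemma to the centers together with any $x\in X$. It follows that every $x\in X$ is $\tau$-isolated, with $\tau=\frac12(2N+2)^{-t}$.

By Lemma 6(c), the $M^2$ functions defining $A_0$ have cost at most $(1+\sqrt{2t/\beta})^{2t}$. Apply Lemma 5 with $\alpha=\epsilon\tau^2/3$, and then Lemma 7(a).

Finally, suppose the model is symmetric. Run the algorithm with $\delta/(2k)$ in place of $\delta$. Before doing so, draw one uniform element of a transitive group of isometries and apply it to all the samples. Each moved center is uniform on $X$, so all of them lie in $X^*$ with probability at least $1-\delta/2$. Learn the moved mixture and undo the isometry. $\square$

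By Lemma 3, the exponent in (a) is optimal up to a constant factor when $\beta$ is fixed and $k\le N^{O(1)}$. On permutations, the algorithm can be implemented efficiently.

**Corollary 10.** *Fix $\beta>0$ and let $k\ge2$. Under the Kendall, footrule, Spearman, or Hamming distance on $S_n$, every $k$-mixture can be $\epsilon$-learned with probability $1-\delta$ in time $(nk)^{O(\log k)}\mathrm{poly}(1/\epsilon,1/\delta)$.*

*Proof.* Use a random relabeling of the items as the isometry. We only need to compute the statistics $\tilde h$ of Lemma 5.

Each $h$ depends on the positions of a set $I$ of $O(\log k)$ items. The operator $P$ commutes with relabelings of the other items, so it preserves the space of such functions. On this space it acts by a symmetric positive semidefinite matrix $Q$ of order $D\le n^{|I|}$. The entries of $Q$ are transition probabilities between placements of $I$.

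These entries can be estimated by simulation. For the Kendall distance, use repeated insertion [7]. For the other three, $P_\sigma$ is a distribution on weighted bipartite perfect matchings, which can be approximately sampled in polynomial time [12].

By the resolvent identity, entrywise error $\eta\le\lambda/(2D)$ changes each value of $(Q+\lambda I)^{-1}h$ by at most $2D^{3/2}\eta/\lambda^2$. So time polynomial in $D$, $|\mathcal H|$, $1/\lambda$, $1/\alpha$, and $\log(1/\delta)$ suffices to make the total additional error at most $\alpha/2$. Use Lemma 5 with accuracy $\alpha/2$. $\square$

## 4. RANDOM MIXTURES

Theorem 9(a) loses a quasi-polynomial factor in two places: the number of features and the margin $\tau$. We now remove both losses when the centers are drawn from $\nu$.

Random centers need not give separated components. Under the Hamming distance on $S_n$, for example, every component is pointwise at least $e^{1-e^\beta}$ times the uniform distribution.

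### 4.1 Light centers

Fix $\theta\in(0,1)$, and call $x$ *heavy* if $\nu(x)>\theta$ and *light* otherwise. For an integral model we build a binary tree of subsets of $X$, with root $X$. A node that has more than one point and $\nu$-measure above $\theta$ is split on a bit that is not constant on it. The child of smaller measure is the *minority* child, with ties broken arbitrarily, and is placed on the left.

For a leaf $\ell$, let $\phi_\ell$ be the product of the literals on the *minority* edges of the path to $\ell$. The literals on the other edges are omitted. Let $\phi=(\phi_\ell)_\ell$.

**Lemma 11.** *The tree has at most $1+L/\theta$ leaves. Every leaf that contains a light point has measure at most $\theta$. Each $\phi_\ell$ has width at most $1+\log(1/\theta)$. If $x$ lies in the leaf $\ell$, then $\phi_\ell(x)=1$, and $\phi_{\ell'}(x)=0$ for every leaf $\ell'$ to the left of $\ell$.*

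*Proof.* No bit is used twice on a path, so the depth is at most $L$. The internal nodes at a given depth are disjoint and have measure above $\theta$. This bounds the number of leaves. A leaf of measure above $\theta$ is a single heavy point. Each minority edge at least halves the measure, and the parent of a leaf has measure above $\theta$. This bounds the width.

For the last claim, $x$ satisfies every literal on the path to $\ell$. Where the paths to $\ell'$ and $\ell$ part, the path to $\ell'$ takes the minority edge, and $x$ violates its literal. $\square$

These features form a triangular system, whose inverse could be very large. The next lemma shows that, nevertheless, a low-dimensional subspace can come close to only a few leaves.

**Lemma 12.** *Let $E$ be any subspace of dimension at most $k$. The points $x$ with $\operatorname{dist}(\phi(x),E)<(2k)^{-2}$ lie in fewer than $2k$ leaves.*

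*Proof.* Otherwise, choose such points $x_1,\dots,x_{2k}$ in distinct leaves $\ell_1,\dots,\ell_{2k}$, ordered from left to right. Let $T_{ij}=\phi_{\ell_i}(x_j)$. By Lemma 11, $T$ is triangular with unit diagonal, so the product of its singular values is 1.

The entries of $T$ are 0 or 1, so every singular value is at most $2k$. Each column is within $(2k)^{-2}$ of the projection of $E$ onto the coordinates $\ell_1,\dots,\ell_{2k}$. Hence $T$ is within operator norm $(2k)^{-3/2}$ of a matrix of rank at most $k$, and its $k$ smallest singular values are at most $(2k)^{-3/2}$. The product of all the singular values is then at most $(2k)^{-k/2}<1$, a contradiction. $\square$

### 4.2 Heavy centers

Lemma 12 does not help with a heavy center, since a single exceptional leaf may then be likely. However, there are few heavy points and they are known in advance. We give each its own feature, by transferring Theorem 1 to Gaussian noise.

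**Lemma 13.** *Let $F\subseteq X\subseteq\{0,1\}^N$ with $|F|\le K$, where $K\ge2$. There are $B$-simple functions $\psi_a$, for $a\in F$, with $B=N^{O(1)}K^{O_\beta(1)}$, such that $\psi_a(a')=\mathbb 1[a=a']$ for all $a'\in F$.*

*Proof.* Round each coordinate of $x+G'$ to the nearer of 0 and 1. This flips the bits of $x$ independently, with a probability $p<1/2$ that depends only on $\beta$. Let $T_x$ be the resulting distribution, and put $Tc=\sum_{a\in F}c(a)T_a$ for $c\in\mathbb R^F$. Let $s$ be the sample bound of Theorem 1 for accuracy $1/(3K)$.

Suppose first that $c$ has sum zero and $\|c\|_1=2$. Its positive and negative parts are distributions that differ by at least $1/K$ at some point. Theorem 1 distinguishes them, so $s\|Tc\|_1/2\ge1/3$. By scaling, $\|c\|_1\le3s\|Tc\|_1$ for every $c$ of sum zero.

For general $c$, the sum of its entries has absolute value at most $\|Tc\|_1$. Subtracting this sum from one entry reduces to the previous case and gives $\|c\|_1\le7s\|Tc\|_1$.

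Thus $Tc\mapsto c(a)$ is a well-defined linear functional of norm at most $7s$ on a subspace of $\ell_1(\{0,1\}^N)$. By the Hahn–Banach theorem, it is represented by a function $g_a$ with $|g_a|\le7s$. Take $\psi_a(x)=\mathbb E_{T_x}g_a$. $\square$

We can now prove the main result.

**Theorem 14.** *Let $X$ be any subset of $\{0,1\}^N$, with any base measure and any $\beta>0$. Draw $\sigma_1,\dots,\sigma_k$ independently from $\nu$. Let $\mathcal W$ be any distribution on these points, possibly chosen after seeing them. There is an algorithm that $\epsilon$-learns $\mathcal W$ from*
$$N^{O(1)}\,(k/\delta)^{O_\beta(1)}\,\epsilon^{-4}$$
*samples, with probability at least $1-\delta$ over the centers and the samples.*

*The same holds for every $X\subseteq\{0,\dots,R\}^N$ with $\max_x\nu(x)\le\delta/(6k^2)$, with $NR$ in place of $N$.*

*Proof.* Put $\theta=\delta/(6k^2)$ and $\tau_0=(2k)^{-2}$. Let $F$ be the set of heavy points, so $|F|\le1/\theta$. In the second case of the theorem, $F$ is empty.

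Our feature map consists of the tree features $\phi_\ell$ and the functions $\psi_a$ for $a\in F$. It does not depend on the centers, and it has $M=O(L/\theta)$ coordinates. By Lemmas 6(b), 11, and 13, each coordinate and each bit is $B$-simple, for some
$$1\le B\le N^{O(1)}(k/\delta)^{O_\beta(1)}.$$

We first isolate the light centers. Fix $i$ and condition on all $\sigma_j$ with $j\ne i$. Let $E_i$ be the span of their tree features. By Lemmas 11 and 12,
$$\Pr\big[\sigma_i\text{ is light and }\operatorname{dist}(\phi(\sigma_i),E_i)<\tau_0\big]\le2k\theta .$$
With probability at least $1-2k^2\theta=1-\delta/3$, this happens for no $i$. In that case every light center $\sigma$ has a vector $v_\sigma$ as in (2), of norm at most $1/\tau_0$ and supported on the tree coordinates.

Now let $a$ be a heavy center, and let $e_a$ be the unit vector for the coordinate $\psi_a$. Put
$$v_a=e_a-\sum_{\text{light centers }\sigma}\psi_a(\sigma)\,v_\sigma .$$
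Its inner product with the feature vector of a heavy center $a'$ is $\psi_a(a')=\mathbb 1[a=a']$. Its inner product with that of a light center $\sigma$ is $\psi_a(\sigma)-\psi_a(\sigma)=0$. Since $|\psi_a|\le B$, we have $\|v_a\|\le1+kB/\tau_0$. Hence all centers are $\tau$-isolated, with $\tau=\tau_0/(2kB)$.

The moment matrices involve $M^2(L+1)$ functions, each of cost at most $B^3$ by Lemma 6(a). Apply Lemma 5 to them with $\alpha=\epsilon\tau^2/(8L)$ and with $\delta/(3k)$ in place of $\delta$. The set $X^*$ does not depend on the centers, so it contains all of them with probability at least $1-\delta/3$. Given this, the estimates are accurate with probability at least $1-\delta/3$, whatever the weights. Lemma 7(b) then learns the mixture.

The number of samples is $\epsilon^{-4}$ times a fixed polynomial in $L$, $k/\delta$, and $B$, as claimed. $\square$

Independence is not essential. If each center, conditioned on the others, has density at most $\Lambda$ with respect to $\nu$, the same proof works with $\delta/\Lambda$ in place of $\delta$.

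**Corollary 15.** *Fix $\beta>0$. Under the footrule, Spearman, or Hamming distance on $S_n$, a mixture with $k$ independent uniform centers and arbitrary weights can be $\epsilon$-learned with probability $1-\delta$ in time $\mathrm{poly}(n,k,1/\epsilon,1/\delta)$.*

*Proof.* Here the features can be explicit. Let $j$ be the least integer with $n!/(n-j)!\ge k^2/\delta$, or $j=n$ if there is none. Use the indicators of the placements of the items $1,\dots,j$. There are at most $nk^2/\delta$ of them, and each is a conjunction of width $2j=O(\log(k/\delta))$.

With probability at least $1-\delta/2$, distinct centers have distinct placements, and then all centers are 1-isolated. Each moment depends on at most $j+1$ items, which have at most $n^2k^2/\delta$ placements. The implementation in Corollary 10 therefore takes polynomial time. $\square$

## 5. CONCLUSIONS

A squared Euclidean embedding was known to make distance-based mixtures identifiable. We have shown that it also controls their sample complexity. On every subset of the cube, random centers can be learned from polynomially many samples. Worst-case centers outside a small set can be learned from quasi-polynomially many, and this cannot be improved in general.

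Three questions remain open. We do not know whether the exponent $\log^2k$ for general metrics can be lowered to $\log k$. Our learning theorems do not cover squared Euclidean distances that are neither metric nor integral, although Theorem 4 and Lemma 5 apply to them. Finally, it would be valuable to compute the statistics of Lemma 5 efficiently on sets without symmetry, such as the spanning trees of an arbitrary graph.
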